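# The Logic of Program Equivalence

Claude

*Autonomous unpublished manuscript*

## Full Abstraction for Simply Typed λProlog without Local Predicates

**Abstract.** We determine when two higher-order hereditary Harrop (HOHH) programs, or goals, may replace one another in every context. First prune the calls to variables bound by universal goals, which can never succeed. Two such formulas are then interchangeable exactly when they are provably equivalent in intuitionistic type theory extended by three principles: choice, independence of premise for Harrop formulas with rigid heads, and distribution of $\forall$ over $\vee$. This logic is impredicative and refutes excluded middle. A realizability model over sets of programs shows that resolution is nevertheless complete for it. Contextual equivalence in HOHH reduces to the success of one query, and so is recursively enumerable. The same logic axiomatizes the Kripke model whose worlds are programs, for formulas whose atoms are rigid and positive. If local predicate definitions are added, the logic remains sound, but equivalence becomes $\Pi^0_2$-complete.

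## 1 Preface

The logic of λProlog is usually taken to be ICTT, the intuitionistic version of Church's theory of types. The reason is the theorem of Miller, Nadathur, Pfenning and Scedrov [15] that an HOHH query succeeds exactly when it is provable in ICTT. Amato, DeMarco and Lipton [1], extending Miller's first-order model [12], supplied a matching model theory, the uniform algebras.

These results say which queries succeed. To rewrite a program one also needs to know when one formula can take the place of another, and here ICTT is incomplete. Consider the two readings of implication contrasted in [1]:

$$p\Vdash B\supset C\quad\text{iff}\quad\text{every } q\ge p \text{ that forces } B \text{ forces } C, \tag{1}$$

$$D\supset G \text{ succeeds from } P\quad\text{iff}\quad G \text{ succeeds from } P\cup\{D\}. \tag{2}$$

Clause (2), together with the rule for universal goals, makes the goals in each of the following pairs indistinguishable:

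$$\begin{array}{lcl} D\supset(G_0\vee G_1)&\text{and}&(D\supset G_0)\vee(D\supset G_1),\\ \forall x.(G_0\vee G_1)&\text{and}&\forall x.G_0\vee\forall x.G_1,\\ \forall x\exists y.G&\text{and}&\exists f\forall x.G[fx/y].\end{array}$$

The second equivalence is not even classically valid. Moreover, a law about a predicate variable can be instantiated in ICTT by any formula. It is therefore not evident that such laws can be added to the logic without proving queries that fail.

We show that they can, and that they account for all of program equivalence. Let ICTT$^+$ be the resulting logic (Definition 2.1). Call a goal or program formula *plain* if no variable bound by a universal goal heads one of its atoms. Every HOHH formula becomes plain, with the same behavior, when such atoms are replaced by $\bot$. Our results are as follows.

- Resolution is complete for ICTT$^+$ (Theorem 4.2).
- For plain formulas, the contextual preorder is entailment in ICTT$^+$. It is also entailment in one fixed model, and it is equivalent to the success of one computable query (Theorem 4.7). The hole of a context may occur anywhere except inside the arguments of an atom.
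- ICTT$^+$ is the least extension of ICTT with this property (Corollary 5.1).
- For arbitrary formulas built from rigid positive atoms, ICTT$^+$ is the complete theory of clause (1) when the worlds are programs (Theorem 5.3).
- With local predicate definitions, no recursively enumerable logic captures equivalence (Theorem 5.5).

**Earlier work.** Equivalence of Horn programs under composition was studied by Maher [11], Sagiv [18], and Gaifman and Shapiro [6]. Freezing the variables of a clause to obtain a test is an idea from that work. For answer-set programs the corresponding theorem is that of Lifschitz, Pearce and Valverde [8], recently extended to a higher-order language [3].

The closest predecessor is Harland [7]. He observed that operationally equivalent first-order hereditary Harrop programs need not be intuitionistically equivalent, and proposed adding independence of premise. A propositional counterpart of Theorem 5.3 is Stafford's analysis of proof-theoretic validity [19]. We know of no earlier characterization of equivalence for HOHH.

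For ICTT itself, completeness of resolution is due to [15]. A semantic proof of it is left outside the scope of [1], and one is given by Lipton and Nieva [9] for a language with constraints. What is new in Theorem 4.2 is the stronger logic.

Our construction combines several known devices:

- Pairs consisting of a term and a truth value come from Takahashi and Andrews [20, 2]; see [5] for ICTT.
- The collapse of terms to positive terms is from [16, 15].
- Teams and flat formulas come from inquisitive semantics [17, 4].
- Our normal forms follow Kreisel's modified realizability [21] and Miller's raising [13].

The metatheory is ZFC. Cut-elimination is not assumed.

## 2 The Logic and the Programming Language

### 2.1 The Calculi ICTT and ICTT$^+$

Types are built by $\to$ from base types, which include $\iota$ and $o$. A *predicate type* has the form $\alpha_1\to\cdots\to\alpha_n\to o$ with $n\ge0$. Each type has a countable infinity of variables and of nonlogical constants. The logical constants are $\top,\bot,\wedge,\vee,\supset,\Sigma_\alpha,\Pi_\alpha$. We write $\exists x.B$ for $\Sigma(\lambda x.B)$ and $\forall x.B$ for $\Pi(\lambda x.B)$. Terms are identified up to $\alpha\beta\eta$-conversion.

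A *formula* is a term of type $o$. It is an *atom* if its head is a nonlogical constant (a *rigid* atom) or a variable (a *flex* atom). The *skeleton* of a formula is the tree of its connectives and quantifiers, with atoms treated as leaves. The *size*, *subformulas* and *atoms* of a formula always refer to its skeleton, never to the arguments of an atom.

A term is *positive* if its normal form contains neither $\bot$ nor $\supset$. Positive terms are closed under application, abstraction and substitution.

We write $\Gamma\vdash B$ for provability in ICTT, presented as intuitionistic natural deduction with quantifier rules at all types. Witnesses are arbitrary terms, and eigenvariables are variables. This is equivalent to the sequent calculus of [1] with cut.

**Definition 2.1.** *Harrop formulas* are given by
$$H::=\top\mid R\mid H\wedge H\mid B\supset H\mid\forall x.H,$$
where $R$ is any rigid atom and $B$ is any formula. The calculus ICTT$^+$, with provability relation $\vdash^+$, adds to ICTT the following axioms, at all types and for all formulas $B,B_0,B_1$:

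$$\begin{array}{ll}
(\mathrm{AC})&(\forall x\exists y.B)\supset\exists f\forall x.B[fx/y]\\
(\mathrm{UD})&(\forall x.(B_0\vee B_1))\supset(\forall x.B_0\vee\forall x.B_1)\\
(\mathrm{IP}_\bot)&(H\supset\bot)\supset\bot\\
(\mathrm{IP}_\vee)&(H\supset(B_0\vee B_1))\supset((H\supset B_0)\vee(H\supset B_1))\\
(\mathrm{IP}_\exists)&(H\supset\exists y.B)\supset\exists y.(H\supset B).
\end{array}$$

Here $f$ is fresh, and $y$ is not free in $H$.

Both relations are preserved by substitution for variables. The relation $\vdash$ is also preserved when nonlogical constants are replaced by arbitrary terms. We use this second property only for $\vdash$.

### 2.2 Programs and Goals

**Definition 2.2.** Let $A$ range over positive atoms and $A_r$ over rigid positive atoms. *HOHH goals* and *HOHH program formulas* are given by

$$\begin{aligned}G&::=\top\mid\bot\mid A\mid G\wedge G\mid G\vee G\mid\exists x.G\mid D\supset G\mid\forall x.G\\ D&::=\top\mid A_r\mid D\wedge D\mid G\supset D\mid\forall x.D.\end{aligned}$$

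The language *with local predicates* (cf. [14]) has one more formation rule: $\forall x.B$ is a goal if $B[c/x]$ is a goal, where $c$ is a nonlogical constant not in $B$. Unqualified, the words *goal* and *program formula* refer to this larger language. A *program* is a finite set of program formulas.

Both languages are closed under positive substitutions. Every positive formula is a goal, and every program formula is a Harrop formula.

Our HOHH grammar is slightly more liberal than that of [1, 15]. The difference disappears up to ICTT-equivalence: $\bot$ is equivalent to $\forall X.X$, and each $D$ is equivalent to a possibly empty conjunction of clauses $\forall\vec x.(G\supset A_r)$. By Theorem 4.2 such rewriting does not affect success.

**Definition 2.3.** A *phrase* is a goal or a program formula, with its role specified. The nodes of its skeleton are *goal positions* or *program positions*. The root has the role of the phrase, and the role is reversed exactly on passing to the left of $\supset$.

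A bound variable is *generic* if it is bound by a $\forall$ in goal position. A phrase is *plain* if no generic variable heads one of its atoms.

An atom in program position is headed by a constant or a generic variable. Hence plain phrases are HOHH. They include all first-order hereditary Harrop formulas and all higher-order Horn clauses. They may quantify over any type, and they may call predicate variables that are free, existentially bound, or bound in a clause.

### 2.3 The Proof Procedure

**Definition 2.4.** The judgements $P\Rightarrow G$ ("$G$ succeeds from $P$") and $P;D\Rightarrow A$ ("backchaining on $D$ solves $A$") are generated by the following rules, where $t$ is positive.

- **null:** $P\Rightarrow\top$.
- **and:** $P\Rightarrow G_0\wedge G_1$ if $P\Rightarrow G_0$ and $P\Rightarrow G_1$.
- **or:** $P\Rightarrow G_0\vee G_1$ if $P\Rightarrow G_j$ for some $j$.
- **instance:** $P\Rightarrow\exists x.G$ if $P\Rightarrow G[t/x]$.
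- **augment:** $P\Rightarrow D\supset G$ if $P\cup\{D\}\Rightarrow G$.
- **generic:** $P\Rightarrow\forall x.B$ if $P\Rightarrow B[c/x]$ for a nonlogical constant $c$ not in $P$ or $B$.
- **select:** $P\Rightarrow A$ if $P;D\Rightarrow A$ for some $D\in P$.
- **backchain:**
  - $P;A_r\Rightarrow A_r$;
  - $P;D_0\wedge D_1\Rightarrow A$ if $P;D_j\Rightarrow A$ for some $j$;
  - $P;\forall x.D\Rightarrow A$ if $P;D[t/x]\Rightarrow A$;
  - $P;G\supset D\Rightarrow A$ if $P\Rightarrow G$ and $P;D\Rightarrow A$.

We write $\Rightarrow G$ when $P$ is empty, and put $I^*(G)=\{P:P\Rightarrow G\}$.

For HOHH this is the system RES(t) of [1] with identity answers, with freshness conditions in place of levels. The map $I^*$ is their least fixed point, read as a function of the goal. Our proofs use only Definition 2.4.

**Lemma 2.5.** *Derivations are preserved, with their height, by type-preserving permutations of the nonlogical constants and by enlarging the program. If $P\Rightarrow G$ then $P\vdash G$.*

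*Proof.* Each claim follows by induction on derivations. To enlarge the program, first permute the constant of a **generic** step out of the way. For the last claim, prove simultaneously that $P;D\Rightarrow A$ implies $P,D\vdash A$. In the **generic** case, replace $c$ by a fresh variable. ∎

### 2.4 Contexts

**Definition 2.6.** A *context* $C$ is a formula with one hole at a leaf of its skeleton, such that $C[\top]$ is a goal. It is an *HOHH context* if $C[\top]$ is HOHH. The hole may be filled by any phrase whose role matches its position, and the quantifiers of $C$ may capture variables of that phrase.

For phrases $M,N$ of the same role, write $M\lesssim N$ if $\Rightarrow C[M]$ implies $\Rightarrow C[N]$ for every such $C$. Write $M\simeq N$ if $M\lesssim N$ and $N\lesssim M$.

An ambient program can be included in $C$ by means of $\supset$. Holes inside atoms are excluded because λProlog compares arguments syntactically. The query $q(M)\supset q(N)$ succeeds only if $M=N$.

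Let $M\sqsubseteq N$ denote the universal closure of $M\supset N$ if the phrases are goals, and of $N\supset M$ if they are program formulas.

**Lemma 2.7.** $M\sqsubseteq N\ \vdash\ C[M]\supset C[N]$.

*Proof.* Induct along the path from the hole to the root. Every connective and quantifier is monotone, except that $\supset$ is antitone on the left, where the role is also reversed. The hypothesis is closed, so the eigenvariable conditions are met. ∎

If $M$ is an HOHH phrase, its *pruning* $M^\circ$ is obtained by replacing with $\bot$ every atom headed by a generic variable. These atoms are all in goal position, so $M^\circ$ is a plain phrase.

**Lemma 2.8.** *For every HOHH phrase $M$ we have $M\simeq M^\circ$.*

The reason is that no clause can ever match a pruned atom. The proof is in the Appendix.

## 3 Semantics

### 3.1 The Main Obstacles

We need a model of ICTT$^+$ in which a valid query must succeed. There are three difficulties.

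**Impredicativity.** Truth cannot be defined by induction on formulas. We build the carriers by induction on types, and give every element a positive term as its *name*.

**Choice.** The witnesses for $\forall x\exists y.B$ must be named by a single λ-term, even though $B$ can distinguish elements that have the same name. We have an untyped realizer compute the names, and evaluate it at a fresh variable.

**Independence of premise.** The witness for $H\supset\exists y.B$ may be a predicate, which is not determined by its name. It could vary among the programs that satisfy $H$, and there need not be a least such program. We therefore evaluate formulas at *sets* of programs. There is a largest set satisfying $H$, and the witness found there serves for all smaller ones.

### 3.2 Truth Values

Let $\Lambda$ be the set of untyped λ-terms modulo $\beta\eta$. They are built from the variables and constants of the typed language, together with a new *hypothesis variable* $h_B$ for each formula $B$. Constants have no reduction rules. Put
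$$\mathbf 0=\lambda xy.x,\qquad\mathbf 1=\lambda xy.y,\qquad\langle r,s\rangle=\lambda z.zrs,\qquad\pi_0r=r\mathbf 0,\qquad\pi_1r=r\mathbf 1.$$
Forgetting the types of bound variables sends a typed term $t$ to an element $\underline t$ of $\Lambda$. This map commutes with substitution.

**Lemma 3.1.** *If $s,t$ have the same type and $\underline s=\underline t$, then $s=t$.*

*Proof.* Take $s,t$ in $\beta\eta$-normal form. Their untyped images are normal, so by the Church–Rosser theorem they agree up to renaming of bound variables. The types of the binders in a normal term are determined by its own type and those of its free variables and constants. ∎

**Definition 3.2.** A *team* is a nonempty set of programs that is closed upward under inclusion. A *truth value* is a set $v$ of pairs $(u,r)$, with $u$ a team and $r\in\Lambda$, such that $(u,r)\in v$ implies $(u',r)\in v$ for every team $u'\subseteq u$. We write $u\Vdash r:v$ for $(u,r)\in v$. The *support* of $v$ is the union of the teams occurring in it.

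The intersection of two teams is a team, because the union of two programs is a program. We write ${\uparrow}P$ for the team of all programs containing $P$.

### 3.3 The Applicative Structure

**Definition 3.3.** By induction on $\alpha$ we define a set $\mathsf D_\alpha$, a positive term $|d|$ of type $\alpha$ for each $d\in\mathsf D_\alpha$, and an element $\kappa(t)$ with $|\kappa(t)|=t$ for each positive $t$ of type $\alpha$.

- If $\alpha$ is a base type other than $o$, then $\mathsf D_\alpha$ is the set of positive terms of type $\alpha$, and $|t|=\kappa(t)=t$.
- $\mathsf D_o$ consists of the pairs $d=(t,v)$, where $t$ is a positive formula and $v$ is a truth value *whose support is contained in* $I^*(t)$. Put $|d|=t$ and $\operatorname{val}d=v$. Put $\kappa(t)=(t,\{(u,r):u\subseteq I^*(t)\})$.
- $\mathsf D_{\alpha\to\beta}$ consists of the functions $f:\mathsf D_\alpha\to\mathsf D_\beta$ for which there is a positive $t$ with $|f(d)|=t\,|d|$ for all $d$. Put $|f|=t$ and $\kappa(t)(d)=\kappa(t\,|d|)$.

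In the last clause $t$ is unique, as one sees by taking $d=\kappa(x)$ for a fresh variable $x$. We abbreviate $\underline{|d|}$ to $\underline d$.

For truth values $v_0,v_1$ and $f\in\mathsf D_{\alpha\to o}$, define truth values as follows.

$$\begin{array}{lcl}
u\Vdash r:v_0\wedge v_1&\text{iff}&u\Vdash\pi_0r:v_0\text{ and }u\Vdash\pi_1r:v_1\\
u\Vdash r:v_0\vee v_1&\text{iff}&\pi_0r=\mathbf j\text{ and }u\Vdash\pi_1r:v_j\text{, for some }j\in\{0,1\}\\
u\Vdash r:v_0\to v_1&\text{iff}&u'\Vdash rs:v_1\text{ whenever }u'\subseteq u\text{ and }u'\Vdash s:v_0\\
u\Vdash r:\bigwedge f&\text{iff}&u\Vdash r\underline d:\operatorname{val}f(d)\text{ for all }d\in\mathsf D_\alpha\\
u\Vdash r:\bigvee f&\text{iff}&\pi_0r=\underline d\text{ and }u\Vdash\pi_1r:\operatorname{val}f(d)\text{, for some }d\in\mathsf D_\alpha.
\end{array}$$

A nonlogical constant $c$ is interpreted by $\kappa(c)$. The logical constants are interpreted by

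$$\begin{array}{ll}
[\![\top]\!]=(\top,\ \text{all pairs}),&[\![\bot]\!]=(\top,\ \varnothing),\\
[\![\wedge]\!]\,d\,e=(|d|\wedge|e|,\ \operatorname{val}d\wedge\operatorname{val}e),&[\![\Pi]\!]\,f=(\Pi|f|,\ \bigwedge f),\\
[\![\vee]\!]\,d\,e=(|d|\vee|e|,\ \operatorname{val}d\vee\operatorname{val}e),&[\![\Sigma]\!]\,f=(\Sigma|f|,\ \bigvee f),\\
[\![\supset]\!]\,d\,e=(\top,\ \operatorname{val}d\to\operatorname{val}e).
\end{array}$$

Let $t^+$ be the positive term obtained from $t$ by replacing $\bot$ with $\top$ and $\supset$ with $\lambda xy.\top$. For an assignment $\rho$ of elements to variables, let $|\rho|$ be the substitution $x\mapsto|\rho(x)|$.

If $\forall$ is also excluded from positive terms, as in one description in [1], give $\Pi$ the name $\lambda f.\top$ and replace it accordingly in $t^+$. Nothing else below changes.

**Lemma 3.4.** *These interpretations belong to the carriers. They extend to all terms by*
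$$[\![x]\!]_\rho=\rho(x),\qquad[\![st]\!]_\rho=[\![s]\!]_\rho([\![t]\!]_\rho),\qquad[\![\lambda x.t]\!]_\rho(d)=[\![t]\!]_{\rho[d/x]},$$
*and the name of $[\![t]\!]_\rho$ is $t^+|\rho|$. The interpretation respects conversion, and $[\![s[t/x]]\!]_\rho=[\![s]\!]_{\rho[[\![t]\!]_\rho/x]}$.*

*Proof.* For the logical constants, the condition on names is evident and only the condition on supports needs checking. It is trivial when the name is $\top$. For $\wedge,\vee,\Sigma$ it follows from **and**, **or** and **instance**.

For $\Pi$, let $P$ be in the support of $\bigwedge f$, and choose $c$ not in $P$ or $|f|$. Then $P$ is in the support of $\operatorname{val}f(\kappa(c))$, so $P\Rightarrow|f|\,c$. Now **generic** gives $P\Rightarrow\Pi|f|$.

The extension to terms and the formula for names are obtained together, by induction on terms. For an abstraction, the name of $[\![t]\!]_{\rho[d/x]}$ is $((\lambda x.t)^+|\rho|)\,|d|$. Thus the function $d\mapsto[\![t]\!]_{\rho[d/x]}$ lies in its carrier and has the stated name. The last two claims hold for any interpretation of the simply typed λ-calculus in sets of functions. ∎

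We write $u\Vdash_\rho r:B$ for $u\Vdash r:\operatorname{val}[\![B]\!]_\rho$, and $S_\rho(B)$ for the support of this truth value. For a rigid atom $R$, the definition of $\kappa$ gives
$$u\Vdash_\rho r:R\quad\text{iff}\quad u\subseteq I^*(R^+|\rho|). \tag{3}$$

### 3.4 Soundness

**Definition 3.5.** Let $\sigma$ map hypothesis variables to $\Lambda$. For $m\in\Lambda$, let $m[\sigma,\rho]$ be the result of simultaneously substituting $\sigma(h)$ for each hypothesis variable $h$, and $\underline{\rho(x)}$ for each typed variable $x$.

A sequent is *valid*, written $\Gamma\models B$, if there is an $m\in\Lambda$ such that for all $u,\rho,\sigma$:
$$\text{if }u\Vdash_\rho\sigma(h_C):C\text{ for every }C\in\Gamma,\text{ then }u\Vdash_\rho m[\sigma,\rho]:B.$$

**Lemma 3.6.** *The valid sequents are closed under the rules of ICTT.*

*Proof.* Let $m$ witness the first premise of a rule, and let $n$, or $n_0,n_1$, witness the others. A witness for the conclusion is as follows.

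| Connective | Introduction | Elimination |
|---|---|---|
| $\top$, $\bot$ | $\mathbf 0$ | $\mathbf 0$ |
| $B_0\wedge B_1$ | $\langle m,n\rangle$ | $\pi_jm$ |
| $B_0\vee B_1$ | $\langle\mathbf j,m\rangle$ | $(\pi_0m)(\lambda h_{B_0}.n_0)(\lambda h_{B_1}.n_1)(\pi_1m)$ |
| $B\supset C$ | $\lambda h_B.m$ | $mn$ |
| $\forall x.B$ | $\lambda x.m$ | $m\,\underline{t^+}$ |
| $\exists x.B$ | $\langle\underline{t^+},m\rangle$ | $(\lambda x\lambda h_B.n)(\pi_0m)(\pi_1m)$ |

A hypothesis $B$ is witnessed by $h_B$. Elimination of $\bot$ is vacuous, since its truth value is empty. Introduction of $\supset$ uses the closure of truth values under subteams. The two rules involving a term $t$ use Lemma 3.4, which gives $\underline{t^+}[\sigma,\rho]=\underline{[\![t]\!]_\rho}$. In the two eigenvariable rules, changing $\rho(x)$ does not affect the truth values of the side formulas. ∎

For each Harrop formula $H$ define a closed term $k_H\in\Lambda$ by
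$$k_\top=k_R=\mathbf 0,\qquad k_{H\wedge H'}=\langle k_H,k_{H'}\rangle,\qquad k_{B\supset H}=k_{\forall x.H}=\lambda z.k_H.$$

**Lemma 3.7 (flatness).** *For every Harrop formula $H$ and every $\rho$, the set $S_\rho(H)$ is a team, and $S_\rho(H)\Vdash_\rho k_H:H$.*

*Proof.* Let $P$ contain the clause $\forall\vec x.p\vec x$ for every nonlogical predicate constant $p$ in $H$. Induction on $H$, starting from (3), shows that ${\uparrow}P\Vdash_\rho k_H:H$ for all $\rho$. So $S_\rho(H)$ is nonempty. Being a union of teams, it is a team.

We next show by induction on $H$, for all $\rho$, that $u\Vdash_\rho k_H:H$ for every team $u\subseteq S_\rho(H)$. This is clear for $\top$, and follows from (3) for atoms. The cases of $\wedge$ and $\forall$ follow from the inclusions
$$S_\rho(H\wedge H')\subseteq S_\rho(H)\cap S_\rho(H'),\qquad S_\rho(\forall x.H)\subseteq S_{\rho[d/x]}(H).$$

Finally, suppose $u'\subseteq u\subseteq S_\rho(B\supset H)$ and $u'\Vdash_\rho s:B$. For each $Q\in u'$ there is an $r$ with ${\uparrow}Q\Vdash_\rho r:B\supset H$, and then ${\uparrow}Q\Vdash_\rho rs:H$. Hence $u'\subseteq S_\rho(H)$. By induction $u'\Vdash_\rho k_H:H$, as required. ∎

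**Theorem 3.8 (Soundness).** *If $\Gamma\vdash^+B$ then $\Gamma\models B$.*

*Proof.* By Lemma 3.6 it suffices to give a closed witness for each axiom.

*Case (AC).* Suppose $u\Vdash_\rho r:\forall x_\alpha\exists y_\beta.B$. For each $d\in\mathsf D_\alpha$ choose $g(d)\in\mathsf D_\beta$ such that
$$\pi_0(r\underline d)=\underline{g(d)}\qquad\text{and}\qquad u\Vdash_{\rho[d/x,\,g(d)/y]}\pi_1(r\underline d):B.$$
We must show that $g$ has a name.

Let $z$ be a variable of type $\alpha$ absent from a fixed representative of $r$, and put $t=|g(\kappa(z))|$. Then $\pi_0(rz)=\underline t$. Substituting $\underline d$ for $z$ gives
$$\underline{g(d)}=\pi_0(r\underline d)=\underline{(\lambda z.t)\,|d|}.$$
By Lemma 3.1, $|g(d)|=(\lambda z.t)\,|d|$ for every $d$. Therefore $g\in\mathsf D_{\alpha\to\beta}$ and $\underline g=\lambda z.\pi_0(rz)$. The axiom is witnessed by
$$\lambda r.\langle\lambda z.\pi_0(rz),\ \lambda z.\pi_1(rz)\rangle.$$

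*Case (UD).* Suppose $u\Vdash_\rho r:\forall x.(B_0\vee B_1)$, and choose $z$ as before. Taking $d=\kappa(z)$ shows that $\pi_0(rz)=\mathbf j$ for some $j$. By substitution, $\pi_0(rs)=\mathbf j$ for every $s\in\Lambda$. Since $\mathbf 0\ne\mathbf 1$, it follows that $u\Vdash_{\rho[d/x]}\pi_1(r\underline d):B_j$ for every $d$. The axiom is witnessed by
$$\lambda r.\langle\pi_0(r\mathbf 0),\ \lambda z.\pi_1(rz)\rangle.$$

*Case (IP).* Suppose $u\Vdash_\rho r:H\supset C$. By Lemma 3.7, $u_0=u\cap S_\rho(H)$ is a team and $u_0\Vdash_\rho rk_H:C$. This is impossible if $C=\bot$, so any closed term witnesses $(\mathrm{IP}_\bot)$.

If $C=\exists y.B$, there is an element $d$ with
$$\pi_0(rk_H)=\underline d\qquad\text{and}\qquad u_0\Vdash_{\rho[d/y]}\pi_1(rk_H):B.$$
Since $y$ is not free in $H$, every subteam of $u$ at which $H$ has a realizer under $\rho[d/y]$ is contained in $u_0$. Hence
$$u\Vdash_{\rho[d/y]}\lambda z.\pi_1(rk_H):H\supset B.$$
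So $(\mathrm{IP}_\exists)$ is witnessed by
$$\lambda r.\langle\pi_0(rk_H),\ \lambda z.\pi_1(rk_H)\rangle.$$
The same term witnesses $(\mathrm{IP}_\vee)$, by the same argument with $\mathbf j$ in place of $\underline d$. ∎

## 4 Completeness

### 4.1 A Semantic Proof of Uniformity

Say that a team $u$ *accepts* a program formula $D$ if $P;D\Rightarrow A$ implies $P\Rightarrow A$, for all $P\in u$ and all $A$. By **select**, ${\uparrow}P$ accepts every member of $P$.

**Lemma 4.1.** *Let $\theta=|\rho|$.*

1. *For every goal $G$, $S_\rho(G)\subseteq I^*(G\theta)$.*
2. *For every program formula $D$, if $u$ accepts $D\theta$ then $u\Vdash_\rho k_D:D$.*

*Proof.* We use simultaneous induction on size, for all $\rho$. Witnesses are recorded in $\rho$ and only constants are substituted into formulas, so impredicativity does not interfere. In part 1, let $P\in S_\rho(G)$.

*Atomic goal.* The atom $G$ is positive, so $[\![G]\!]_\rho$ has name $G\theta$. The claim is then the condition defining $\mathsf D_o$. This covers flex atoms.

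*Goals $\top,\bot,\wedge,\vee$.* The first two are trivial. The others follow from the induction hypothesis by **and** and **or**.

*Goal $\exists x.G'$.* For some $d$ we have $P\in S_{\rho[d/x]}(G')$. Apply the induction hypothesis, and then **instance** with witness $|d|$.

*Goal $\forall x.B$.* Choose $c$ not in $P$, $B$ or $G\theta$. Then $P\in S_{\rho[\kappa(c)/x]}(B)=S_\rho(B[c/x])$, and $B[c/x]$ is a smaller goal. Apply the induction hypothesis and **generic**.

*Goal $D\supset G'$.* There is an $r$ with ${\uparrow}P\Vdash_\rho r:D\supset G'$. The team $u={\uparrow}(P\cup\{D\theta\})$ accepts $D\theta$, so $u\Vdash_\rho k_D:D$ by part 2. Thus $u\Vdash_\rho rk_D:G'$. Part 1 gives $P\cup\{D\theta\}\Rightarrow G'\theta$, and **augment** applies.

*Program formulas $\top$ and $A_r$.* The first is trivial. If $u$ accepts $A_r\theta$, then $u\subseteq I^*(A_r\theta)$, and (3) applies.

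*Program formulas $D_0\wedge D_1$ and $\forall x.D'$.* By **backchain**, a team that accepts a conjunction accepts both conjuncts. Likewise, a team that accepts a universal formula accepts all its positive instances. Apply the induction hypothesis, using each $\rho[d/x]$ in the second case.

*Program formula $G'\supset D'$.* Let $u'\subseteq u$ and $u'\Vdash_\rho s:G'$. By part 1, $G'\theta$ succeeds from every member of $u'$. By **backchain**, $u'$ accepts $D'\theta$. Hence $u'\Vdash_\rho k_{D'}:D'$, as required. ∎

**Theorem 4.2 (Uniformity).** *For every program $P$ and goal $G$, with or without local predicates,*
$$P\Rightarrow G\quad\text{iff}\quad P\vdash G\quad\text{iff}\quad P\vdash^+G\quad\text{iff}\quad P\models G.$$

*Proof.* The implications from left to right follow from Lemma 2.5 and Theorem 3.8.

Suppose $P\models G$. Take $\rho(x)=\kappa(x)$ for all $x$, so that $|\rho|$ is the identity. Take $u={\uparrow}P$, and $\sigma(h_D)=k_D$ for $D\in P$. By Lemma 4.1(2) the hypotheses are realized. So $P\in S_\rho(G)$, and Lemma 4.1(1) gives $P\Rightarrow G$. ∎

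### 4.2 Normal Forms

Call a formula *simple* if its skeleton is built from $\top$ and atoms by $\wedge$, $\supset$ and $\forall$. Call a formula *rigid* if all its atoms are rigid and positive. By induction, a simple rigid formula is both an HOHH goal and an HOHH program formula.

**Definition 4.3.** To each HOHH goal $G$ we assign a finite set $\operatorname{alt}(G)$ of formulas $\exists\vec y.K$. To each HOHH program formula $D$ we assign a formula $D^*$. Bound variables are always renamed apart, and $\vec y$ may be empty.

$$\begin{aligned}
\operatorname{alt}(\top)&=\{\top\},\qquad\operatorname{alt}(\bot)=\varnothing,\qquad\operatorname{alt}(A)=\{A\},\\
\operatorname{alt}(G\vee G')&=\operatorname{alt}(G)\cup\operatorname{alt}(G'),\\
\operatorname{alt}(G\wedge G')&=\{\exists\vec y\,\vec y\,'.(K\wedge K'):\exists\vec y.K\in\operatorname{alt}(G),\ \exists\vec y\,'.K'\in\operatorname{alt}(G')\},\\
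\operatorname{alt}(\exists x.G)&=\{\exists x\vec y.K:\exists\vec y.K\in\operatorname{alt}(G)\},\\
\operatorname{alt}(D\supset G)&=\{\exists\vec y.(D^*\supset K):\exists\vec y.K\in\operatorname{alt}(G)\},\\
\operatorname{alt}(\forall x.G)&=\{\exists\vec f.\forall x.K[f_1x/y_1,\dots,f_nx/y_n]:\exists\vec y.K\in\operatorname{alt}(G)\},\\[4pt]
\top^*&=\top,\qquad A_r^*=A_r,\qquad(D\wedge D')^*=D^*\wedge D'^*,\qquad(\forall x.D)^*=\forall x.D^*,\\
(G\supset D)^*&=\bigwedge\{\forall\vec y.(K\supset D^*):\exists\vec y.K\in\operatorname{alt}(G)\}.
\end{aligned}$$

**Lemma 4.4.** *ICTT$^+$ proves $G\leftrightarrow\bigvee\operatorname{alt}(G)$ and $D\leftrightarrow D^*$. Each $K$ above is a simple HOHH goal, and $D^*$ is a simple HOHH program formula. They are plain if the original phrase is plain, and rigid if it is rigid.*

*Proof.* We use simultaneous induction.

For $D\supset G$, the formula $D^*$ is Harrop. The three IP axioms therefore move $D^*\supset(\cdot)$ inside a finite disjunction, possibly empty, and inside existential quantifiers. For $\forall x.G$, the axioms (UD) and (AC) do the same for $\forall x$. The empty case is $\forall x.\bot\vdash\bot$. The converse implications, and all other steps, hold in ICTT.

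The construction changes heads of atoms only by replacing an existentially bound $y_i$ with an existentially bound $f_i$. These variables either stay existential or become bound in program position. They never become generic, and rigid atoms stay rigid. ∎

### 4.3 Exchanging Goals and Programs

To test a goal $K$ we would like to assume it as a program. To test a program formula we would like to ask it as a query. Flex atoms prevent both. For instance, the clause $\forall X.(X\supset\mathit{call}\ X)$ is not an HOHH goal. We deal with this by wrapping predicate variables in a private constant.

For each predicate type $\alpha$, choose a constant $w_\alpha$ of type $\alpha\to\alpha$ that does not occur in the phrases under discussion. For a simple phrase $B$, define $B^w$ by recursion on the skeleton. The operation fixes $\top$ and atoms and commutes with all connectives and quantifiers, with one exception. In program position, when $\alpha$ is a predicate type,
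$$(\forall X_\alpha.E)^w=\forall X.\,E^w[w_\alpha X/X].$$
The clause above becomes $\forall X.(wX\supset\mathit{call}\,(wX))$, which is a legal goal.

**Lemma 4.5.** *Let $K$ be a simple plain goal and $E$ a simple plain program formula.*

1. *$K^w\vdash K$ and $E\vdash E^w$.*
2. *Replacing every $w_\alpha$ by $\lambda X.X$ turns $K^w$ into $K$ and $E^w$ into $E$.*
3. *Every flex atom of $K^w$ or $E^w$ is headed by a free variable.*

*Proof.* Part 1 is a simultaneous induction, using monotonicity of the connectives. In the exceptional case, $E\vdash E^w$ gives $\forall X.E\vdash\forall X.E^w$. Instantiate with $w_\alpha X$ and generalize. Part 2 is immediate.

For part 3, a bound variable heading an atom has predicate type. By plainness it is bound in program position. After wrapping, that atom has head $w_\alpha$. ∎

### 4.4 Full Abstraction

**Definition 4.6.** Let $M,N$ be phrases of the same role, with $M$ plain, and let $\vec z$ list their free variables. Let $\gamma$ replace the variables $\vec z$, and the variables $\vec y$ below, by distinct new constants. These constants differ from the $w_\alpha$ and do not occur in $M$ or $N$. Define the closed goal

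$$\operatorname{Test}(M,N)=\begin{cases}\bigwedge\{K^w\gamma\supset N\gamma:\exists\vec y.K\in\operatorname{alt}(M)\}&\text{for goals,}\\[2pt] N\gamma\supset(M^*)^w\gamma&\text{for program formulas.}\end{cases}$$

This is a goal because $K^w\gamma$ and $(M^*)^w\gamma$ are simple and rigid, by Lemma 4.5(3). It is HOHH if $N$ is.

**Theorem 4.7 (Full abstraction).** *Let $M,N$ be two goals or two program formulas, with $M$ plain. The following are equivalent.*

*(a) $M\lesssim N$.*

*(b) $\Rightarrow C[M]$ implies $\Rightarrow C[N]$, for every HOHH context $C$ that makes both formulas closed.*

*(c) $\Rightarrow\operatorname{Test}(M,N)$.*

*(d) $\vdash^+M\sqsubseteq N$.*

*(e) $\models M\sqsubseteq N$.*

*The implications from (d) to (e) and from (e) to (a) hold for all phrases.*

*Proof.* Clearly (a) implies (b).

*(b) implies (c).* Each conjunct of the test has the form $B[N\gamma]$, where $B[\cdot]$ is
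$$K^w\gamma\supset[\cdot]\qquad\text{or}\qquad[\cdot]\supset(M^*)^w\gamma.$$
In these two cases, Lemmas 4.4 and 4.5(1) give respectively
$$K^w\gamma\ \vdash\ K\gamma\ \vdash^+\ M\gamma\qquad\text{and}\qquad M\gamma\ \vdash^+\ M^*\gamma\ \vdash\ (M^*)^w\gamma.$$
Thus $\Rightarrow B[M\gamma]$ by Theorem 4.2.

It remains to carry out the substitution $\gamma$ by means of a context. Let $\vec c=\vec z\gamma$, take a new predicate constant $e$, and form the HOHH context
$$C=e\vec c\supset\exists\vec z.(e\vec z\wedge B[\cdot]).$$
We claim that, for $L\in\{M,N\}$,
$$\Rightarrow C[L]\quad\text{iff}\quad\Rightarrow B[L\gamma].$$
From right to left, use the witnesses $\vec c$ and enlarge the program by $e\vec c$. From left to right, the subgoal $e\vec z$ forces the witnesses to be $\vec c$, so $e\vec c\vdash B[L\gamma]$. Replace $e$ by $\lambda\vec z.\top$ and apply Theorem 4.2.

By the claim and (b), $\Rightarrow B[N\gamma]$. So every conjunct of the test succeeds.

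*(c) implies (d).* Suppose first that $M,N$ are goals. For each $\exists\vec y.K\in\operatorname{alt}(M)$, Lemma 2.5 gives $K^w\gamma\vdash N\gamma$. This is a deduction in ICTT, so constants may be replaced in it. Replace each $w_\alpha$ by the identity, and each constant introduced by $\gamma$ by the variable it came from. By Lemma 4.5(2) we obtain $K\vdash N$.

The variables $\vec y$ are not free in $N$, so $\exists\vec y.K\vdash N$. Hence $\bigvee\operatorname{alt}(M)\vdash N$, and Lemma 4.4 gives $M\vdash^+N$.

For program formulas, the same replacement turns $N\gamma\vdash(M^*)^w\gamma$ into $N\vdash M^*$. Thus $N\vdash^+M$.

*(d) implies (e).* This is Theorem 3.8.

*(e) implies (a).* If $\Rightarrow C[M]$ then $\models C[M]$. By Lemmas 2.7 and 3.6, $\models C[N]$. By Theorem 4.2, $\Rightarrow C[N]$. ∎

**Corollary 4.8.** *For all HOHH phrases $M,N$ of the same role,*
$$M\simeq N\quad\text{iff}\quad\vdash^+M^\circ\leftrightarrow N^\circ\quad\text{iff}\quad\Rightarrow\operatorname{Test}(M^\circ,N^\circ)\wedge\operatorname{Test}(N^\circ,M^\circ).$$
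*On HOHH phrases, both $\lesssim$ and $\simeq$ are $\Sigma^0_1$-complete.*

*Proof.* The equivalences follow from Lemma 2.8 and Theorem 4.7. The tests are computable, so both relations are recursively enumerable.

For a closed plain goal $G$, the conditions $\top\lesssim G$, $\top\simeq G$ and $\Rightarrow G$ are equivalent, by Theorems 4.2 and 4.7. Success is already $\Sigma^0_1$-hard for goals $D\supset A$ with $D$ a first-order Horn program [10]. ∎

## 5 Some Consequences and Limits

### 5.1 Why These Axioms

**Corollary 5.1.** *ICTT$^+$ has the same theorems as ICTT extended by the sentences $M\sqsubseteq N$, for all plain goals with $M\lesssim N$.*

*Proof.* By Theorem 4.7, ICTT$^+$ proves these sentences.

Conversely, take an axiom of Definition 2.1. Replace each of $B,B_0,B_1$ by a fresh variable applied to the bound variables in scope. Do the same for the antecedents in $H$ and for the arguments of the rigid atoms that remain in $H$. The result is again an axiom. It has the form $M\supset N$ with $M,N$ plain goals, so $M\lesssim N$ by Theorem 4.7. The original axiom is an instance of $M\sqsubseteq N$. ∎

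In particular, every fully abstract extension of ICTT contradicts classical logic. From $\forall X.(X\vee\neg X)$, the axiom (UD) yields $\forall X.X\vee\forall X.\neg X$, and both disjuncts are absurd.

**Remark 5.2.** Pruning cannot be avoided by adding axioms. Let $a$ be a propositional constant and $Y$ a free variable of type $o\to o$. Consider the HOHH goals
$$M=\forall X.((X\supset a)\supset YX),\qquad N=\forall X.YX.$$
Since $M^\circ\vdash N$, we have $M\lesssim N$. But instantiating $M\sqsubseteq N$ with $Y:=\lambda X.(X\supset a)$ yields $\forall X.(X\supset a)$, and hence the failing goal $a$. So no extension of ICTT for which resolution is complete can prove $M\sqsubseteq N$.

### 5.2 The Kripke Model of Programs

We now return to clauses (1) and (2). Take programs as worlds, ordered by inclusion, and let quantifiers range over all positive terms, open or closed. For rigid formulas, define $P\Vdash_KB$ by the usual Kripke clauses, including (1), starting from
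$$P\Vdash_KA_r\quad\text{iff}\quad P\Rightarrow A_r.$$
The recursion is well founded, because substitution does not change the skeleton of a rigid formula. Rigid formulas need not be goals. Every first-order formula is rigid.

**Theorem 5.3.** *From a rigid formula $B$ one can compute a rigid HOHH goal $B^g$ with $\vdash^+B\leftrightarrow B^g$. For every program $P$,*
$$P\Vdash_KB\quad\text{iff}\quad P\vdash^+B\quad\text{iff}\quad P\Rightarrow B^g.$$
*If every goal provable in an extension of ICTT$^+$ succeeds, then that extension proves no new rigid formula.*

*Proof.* Let $(\cdot)^g$ fix atoms and commute with all connectives and quantifiers except $\supset$. Put
$$(B\supset C)^g=\bigwedge\{\forall\vec y.(K\supset C^g):\exists\vec y.K\in\operatorname{alt}(B^g)\}.$$
Each $K$ is simple and rigid, hence a program formula. Lemma 4.4 gives $\vdash^+B\leftrightarrow B^g$. Theorem 4.2 then gives the second displayed equivalence.

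We prove the first equivalence by induction on size. Atoms, $\top$ and $\wedge$ are immediate. For $\bot$, $\vee$ and $\exists$, pass to $B^g$ and inspect the only rule, if any, that can solve this goal. For $\forall$, use instantiation in one direction and a fresh variable in the other.

If $P\vdash^+B\supset C$, then $P\Vdash_KB\supset C$ by modus ponens and the induction hypothesis.

Conversely, suppose $P\Vdash_KB\supset C$. Let $\exists\vec y.K\in\operatorname{alt}(B^g)$, with $\vec y$ not free in $P,B,C$. Then $P\cup\{K\}$ is a program that proves $B$ in ICTT$^+$. By the induction hypothesis it forces $B$. It therefore forces $C$, so $P,K\vdash^+C$. Eliminating the existential quantifiers and the disjunction gives $P\vdash^+B\supset C$.

Finally, an extension that proves $B$ proves $B^g$. By assumption $\Rightarrow B^g$, and so $\vdash^+B$. ∎

### 5.3 Abstract Data Types

An abstract data type is a program formula $D$ whose free variables $\vec x$ are its hidden constructors. A client is a closed goal $G$, and it is run as the query $\forall\vec x.(D\supset G)$. One implementation can replace another exactly when it interprets the other's constructors by λ-terms.

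**Corollary 5.4.** *Let $D,D'$ be program formulas with free variables $\vec x$ and $\vec x\,'$ respectively. Suppose $D$ is plain and no variable in $\vec x$ has predicate type. Then every client that succeeds with $D$ succeeds with $D'$ if and only if $D'\vdash^+D[\vec t/\vec x]$ for some positive terms $\vec t$.*

*Proof.* Given such $\vec t$, from $\vdash\forall\vec x.(D\supset G)$ we get $\vdash^+\forall\vec x\,'.(D'\supset G)$. Theorem 4.2 then applies.

Conversely, the assumption on $\vec x$ and Lemma 4.5(3) make $(D^*)^w$ rigid. So $G=\exists\vec x.(D^*)^w$ is a client. It succeeds with $D$, by Lemmas 4.4 and 4.5 and Theorem 4.2. It therefore succeeds with $D'$, and Theorem 4.2 gives $\{D'\}\Rightarrow G$.

The **instance** steps of this derivation supply positive terms $\vec s$ with $D'\vdash(D^*)^w[\vec s/\vec x]$. Replace each $w_\alpha$ by the identity, also inside $\vec s$, and apply Lemma 4.4. ∎

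### 5.4 Local Predicates

By Theorem 4.7, ICTT$^+$ remains sound in the presence of local predicates. It remains complete when they occur only in $N$ and in the context. When they may also occur in $M$, no effective logic is complete.

**Theorem 5.5.** *For goals with local predicates, $\lesssim$ and $\simeq$ are $\Pi^0_2$-complete.*

*Proof.* Both relations are $\Pi^0_2$ by Definition 2.6.

For hardness we use the computational adequacy of Horn clauses [10]. From an index of a recursively enumerable set $W$, one computes a first-order Horn program over $0$ and $s$ that proves $p_0(s^n0)$ exactly when $n\in W$.

Add the clauses $\mathit{nat}\,0$ and $\forall y.(\mathit{nat}\,y\supset\mathit{nat}(sy))$. In every other clause, add a premise $\mathit{nat}\,y$ for each variable $y$. A successful derivation can then instantiate clause variables only by numerals. Call the result $D_W$, regard all its predicate symbols as variables $\vec p$, and put
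$$G_W(x)=\forall\vec p.(D_W\supset p_0x).$$

When this goal is run from a program $P$, the constants substituted for $\vec p$ do not occur in $P$. The clauses of $D_W$ call no other predicates. Hence, for every $P$ and every positive $t$, we have $P\Rightarrow G_W(t)$ exactly when $t$ is the numeral of a member of $W$.

Fix an index for $\mathbb N$. If $W=\mathbb N$, then $G_{\mathbb N}\simeq G_W$ by Lemma A.1 below. If $n\notin W$, then the context
$$e(s^n0)\supset\exists x.(ex\wedge[\cdot])$$
shows that $G_{\mathbb N}\not\lesssim G_W$. The condition $W=\mathbb N$ is $\Pi^0_2$-complete. ∎

## A Appendix

Both arguments below compare derivations of two judgements $J$ and $J'$. To keep track of occurrences, we regard programs as lists. Replacements are made in the program, in the goal, and in the formula $D$ of a judgement $P;D\Rightarrow A$. They are never made in the target $A$ of the latter. By Lemma 2.5, the constant in a **generic** step may be taken fresh for both judgements.

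### A.1 Pruning

*Proof of Lemma 2.8.* Call a constant or a generic variable *idle* in $J$ if it heads no atom in program position in $J$. Relate $J$ to $J'$ if $J'$ is obtained by replacing with $\bot$ some atoms in goal position whose heads are idle. Since $M$ is HOHH, $\Rightarrow C[M]$ is related to $\Rightarrow C[M^\circ]$.

We show that if either of two related judgements is derivable, so is the other. The proof is by induction on the height of the given derivation.

If the whole goal of $J$ is replaced, it is an atom whose head is an idle constant. No clause matches it, and no rule solves $\bot$. So neither judgement is derivable.

Otherwise the last rule of the derivation applies to both judgements, and it suffices to see that the premises are again related. A **generic** step turns an idle variable into an idle constant. The variables instantiated by **instance** and **backchain** are not generic, so they head neither a replaced atom nor an atom in program position. Their values are positive, so they create no new program positions. Thus each replaced atom that remains keeps an idle head. The other rules only move or discard subformulas, and do not change their roles. ∎

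### A.2 A Context Lemma

**Lemma A.1.** *Let $M,N$ be goals, possibly with local predicates. If $I^*(M\theta)\subseteq I^*(N\theta)$ for every positive substitution $\theta$, then $M\lesssim N$.*

*Proof.* Relate $J$ to $J'$ if $J'$ is obtained by replacing disjoint subformulas in goal position, each of the form $M\theta$, by the corresponding $N\theta$. Here $\theta$ may vary with the occurrence, and may mention variables bound above it. The relation is preserved by positive substitutions.

We show by induction on height that if $J$ is derivable, so is every related $J'$. If the whole goal is not replaced, the same last rule applies to $J'$ and its premises are related to those of $J$.

Otherwise $J$ is $P\Rightarrow M\theta$ and $J'$ is $P'\Rightarrow N\theta$. The case just treated, with no replacement made in the goal, gives $P'\Rightarrow M\theta$. The hypothesis then gives $P'\Rightarrow N\theta$.

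Apply this to $\Rightarrow C[M]$ and $\Rightarrow C[N]$. ∎

## References

[1] G. Amato, M. DeMarco and J. Lipton. Uniform Algebras: Models and constructive Completeness for Full, Simply Typed λProlog. arXiv:2405.15822, 2024.

[2] P. B. Andrews. Resolution in type theory. *Journal of Symbolic Logic* 36, 1971.

[3] A. Charalambidis, G. Chatziagapis, B. Kostopoulos and P. Rondogiannis. Equilibrium semantics and strong equivalence for higher-order logic programs. arXiv:2606.02387, 2026.

[4] I. Ciardelli, R. Iemhoff and F. Yang. Questions and dependency in intuitionistic logic. *Notre Dame Journal of Formal Logic* 61, 2020.

[5] M. DeMarco and J. Lipton. Completeness and cut-elimination in the intuitionistic theory of types. *Journal of Logic and Computation* 15, 2005.

[6] H. Gaifman and E. Shapiro. Fully abstract compositional semantics for logic programs. In *Proceedings of POPL*, 1989.

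[7] J. Harland. On normal forms and equivalence for logic programs. In *Proceedings of the Joint International Conference and Symposium on Logic Programming*, 1992.

[8] V. Lifschitz, D. Pearce and A. Valverde. Strongly equivalent logic programs. *ACM Transactions on Computational Logic* 2, 2001.

[9] J. Lipton and S. Nieva. Kripke semantics for higher-order type theory applied to constraint logic programming languages. *Theoretical Computer Science* 712, 2018.

[10] J. W. Lloyd. *Foundations of Logic Programming*, second edition. Springer, 1987.

[11] M. J. Maher. Equivalences of logic programs. In *Foundations of Deductive Databases and Logic Programming*. Morgan Kaufmann, 1988.

[12] D. Miller. A logical analysis of modules in logic programming. *Journal of Logic Programming* 6, 1989.

[13] D. Miller. Unification under a mixed prefix. *Journal of Symbolic Computation* 14, 1992.

[14] D. Miller and G. Nadathur. *Programming with Higher-Order Logic*. Cambridge University Press, 2012.

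[15] D. Miller, G. Nadathur, F. Pfenning and A. Scedrov. Uniform proofs as a foundation for logic programming. *Annals of Pure and Applied Logic* 51, 1991.

[16] G. Nadathur and D. Miller. Higher-order Horn clauses. *Journal of the ACM* 37, 1990.

[17] V. Punčochář. A generalization of inquisitive semantics. *Journal of Philosophical Logic* 45, 2016.

[18] Y. Sagiv. Optimizing Datalog programs. In *Foundations of Deductive Databases and Logic Programming*. Morgan Kaufmann, 1988.

[19] W. Stafford. Proof-theoretic semantics and inquisitive logic. *Journal of Philosophical Logic* 50, 2021.

[20] M. Takahashi. A proof of cut-elimination theorem in simple type-theory. *Journal of the Mathematical Society of Japan* 19, 1967.

[21] A. S. Troelstra, editor. *Metamathematical Investigation of Intuitionistic Arithmetic and Analysis*. Lecture Notes in Mathematics 344. Springer, 1973.
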